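# Space-time fractional optimal control on an interval: smooth data and nowhere smooth controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local regularity of the solution to a box constrained linear-quadratic control problem on an interval. The state equation has a Caputo derivative of order $\gamma\in(\frac12,1]$ and spectral fractional diffusion of order $s\in(\frac14,1]$. The desired state is smooth, and we assume that the optimal control has compact support and a nondegenerate free boundary. If $\gamma=1$ or $s=1$, the control is $C^\infty$ away from the free boundary and finitely many lines. If $\gamma,s<1$ and a nonresonance condition holds, the adjoint state is singular on every horizontal and vertical tangent of the free boundary. These singularities are reflected at right angles whenever they cross the free boundary, and we find the exact Hölder exponent after any number of reflections. For such $\gamma$ and $s$ we construct an open set of smooth desired states whose inactive sets are rings. For a generic member of this set, the optimal control is $C^\infty$ on no open subset of the ring, and no arc of the free boundary is $C^\infty$.

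## 1. Introduction

This work concerns the smoothness of optimal controls when the state equation is nonlocal in both space and time. Let $\Omega=(0,\pi)$, $T>0$ and $Q=\Omega\times(0,T)$. For $\mu>0$ and a desired state $u_d$, consider

$$\min\ \tfrac12\|u-u_d\|_{L^2(Q)}^2+\tfrac\mu2\|z\|_{L^2(Q)}^2, \tag{1.1}$$

subject to the *state equation*

$$\partial_t^\gamma u+\mathcal L^su=z\ \text{ in }Q,\qquad u(0)=0, \tag{1.2}$$

and the *control constraints*

$$0\le z\le b\quad\text{a.e. in }Q. \tag{1.3}$$

Here $b>0$ is a constant, $\partial_t^\gamma$ is the Caputo derivative, and $\mathcal L^s$ is the spectral power of $-\partial_x^2$ with Dirichlet conditions. Throughout,

$$\tfrac12<\gamma\le1,\qquad \tfrac14<s\le1. \tag{1.4}$$

We take $u_d$ in the Fréchet space $\mathbb D$ of functions whose odd $2\pi$-periodic extension in $x$ belongs to $C^\infty(\mathbb R\times[0,T])$.

Antil, Otárola and Salgado [2] introduced this problem, in any dimension and with more general data. They derived its optimality conditions and showed, for $\gamma=1$, that the optimal control $\bar z$ belongs to $H^1(Q)$. For $s=1$ and $\gamma<1$, Jin, Li and Zhou [5] obtained temporal Sobolev regularity of order up to one. Global results of this kind are limited by the kink of $\bar z$ on the *free boundary* $\Sigma$, which bounds the *inactive set* $\mathcal I=\{0<\bar z<b\}$. High order discretizations rely on smoothness away from such kinks; see [11] for elliptic boundary control. We therefore ask: *if the data are smooth, is the optimal control smooth where the constraints are inactive?*

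We call $u_d$ *regular* if $\bar z$ has compact support in $Q$, the gradient of the adjoint state does not vanish on $\Sigma$, and $\Sigma$ has nonzero curvature at its horizontal and vertical tangents. Under (1.4) we prove the following.

- If $u_d$ is regular, then for each finite $N$ the control is $C^N$ away from $\Sigma$ and finitely many lines. If $\gamma=1$ or $s=1$, this also holds for $N=\infty$ (Theorem 5.2).

- Let $\gamma,s<1$ and let $u_d$ be regular. Follow a horizontal or vertical tangent of $\Sigma$ to a point where it crosses $\Sigma$, turn by a right angle, and repeat. Suppose that the path uses $n_1$ lines $x=\mathrm{const}$ and $n_2$ lines $t=\mathrm{const}$. Under a nonresonance condition, the Hölder exponent of the adjoint state is exactly
$$\tfrac12+n_1(1+6s)+n_2(1+3\gamma) \tag{1.5}$$
at all but finitely many points of the last line (Theorem 5.3).

- Let $\gamma,s<1$. For all $\mu,b,T>0$ there is a nonempty open set of regular desired states for which $\mathcal I$ is a ring. On a dense $G_\delta$ subset of it, $\bar z$ is $C^\infty$ on no open subset of $\mathcal I$, and no arc of $\Sigma$ is $C^\infty$ (Theorem 6.4).

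The closest earlier result that we know is due to Ros-Oton and Valdinoci [9, Theorem 1.3]. They consider the linear Dirichlet problem for a sum of one-dimensional fractional Laplacians. In a smooth nonconvex domain, they show that a tangent line can carry a boundary singularity into the interior. The first line of our paths is an instance of their mechanism. Loss of time regularity caused by spatial nonlocality was observed in [3]; for free boundaries in parabolic nonlocal obstacle problems, see [12]. The right-angle reflection law goes back to John [6] and also governs internal waves [4]. Nonlinear creation of successively weaker singularities is classical for hyperbolic systems [8].

In our problem the reflecting curve is part of the solution, and it is exactly as rough as the singularity that it reflects. We handle this by smoothing the level curves of the adjoint state, in the spirit of paracomposition [1]. We must also exclude cancellation along infinitely many branching paths, and make these paths dense in a way that survives perturbation of the data.

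The paper is organized as follows. Section 2 collects notation and describes the operator in the optimality system. Section 3 attaches a regularity index to each line, and section 4 shows how these indices interact at the free boundary. Section 5 contains the regularity theorems. The nowhere smooth controls are constructed in section 6.

## 2. Notation and preliminaries

### 2.1. Notation

We write $X=(x_1,x_2)=(x,t)$, with dual variable $\zeta=(\zeta_1,\zeta_2)$. When the indices $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$. A *line of type $i$* is a set $\{x_i=c\}\cap Q$. Set $\alpha_1=2s$ and $\alpha_2=\gamma$. By (1.4) we can fix $m$ with

$$1<m<m_0:=2\min\{\alpha_1,\alpha_2\}\le2 .$$

The *Hölder exponent* of a function at a point is the supremum of those $r$ for which it is $C^r$ in a neighborhood of the point. For a curve we use a local graph representation. The symbol $\lesssim$ hides inessential constants.

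A *symbol of order $-a$* satisfies $|\nabla^n\mathsf e(\xi)|\lesssim(1+|\xi|)^{-a-n}$ for all $n$. We use the following standard facts [10, second reference, Chapter VI].

- The kernel $P$ of $\mathsf e(D)$ is smooth and rapidly decreasing away from the origin.
- If $a>0$ and a bounded function $v$ is $C^r$ near a point, then $\mathsf e(D)v$ is $C^{r'}$ there for all $r'<r+a$.
- In $\mathbb R^2$, if $0<a<2$, then $|\nabla^nP(Z)|\lesssim|Z|^{a-2-n}$.

Fix an even $\beta\in C^\infty(\mathbb R)$ that vanishes near $0$ and equals $1$ for $|\xi|\ge1$. Set $\mathsf I^a=\beta(D)|D|^{-a}$.

### 2.2. Tame families and the weak scaling exponent

A family of functions $v^\lambda$, defined on a fixed open set for large $\lambda$, is *tame* if there is $C$, independent of $n$, such that $\|v^\lambda\|_{C^n}\lesssim_n\lambda^{n+C}$ for all $n$. Sums and products of tame families are tame.

**Lemma 2.1** (approximation). *If $v\in C^r$, then locally $v=\text{tame}+O(\lambda^{-r})$ in the maximum norm. Conversely, such a decomposition implies that $v\in C^{r'}$ locally for all $r'<r$.*

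*Proof.* For the first claim, mollify at scale $\lambda^{-1}$ with a kernel that has enough vanishing moments. For the second, the $n$th difference of $v$ with step $h$ is $O(|h|^n\lambda^{n+C}+\lambda^{-r})$. Take $\lambda=|h|^{\epsilon-1}$ and $n$ large. ∎

To prove that a function is singular we use a version of Meyer's weak scaling exponent [7]. Let $\mathcal W$ be the set of $\omega$ with $\hat\omega\in C_c^\infty(\mathbb R\setminus\{0\})$. For $h\in L^\infty(\mathbb R)$, its *order* at $c$ is

$$\operatorname{ord}_ch=\sup\Big\{r:\ \int h(c+y/\Lambda)\,\omega(y)\,dy=O(\Lambda^{-r})\text{ as }\Lambda\to\infty,\ \forall\omega\in\mathcal W\Big\}.$$

Elements of $\mathcal W$ are rapidly decreasing and all their moments vanish. Hence the order depends only on the germ of $h$ at $c$, and it is at least the Hölder exponent. It is unchanged by adding a function of larger order. Since $|D|^{-a}$ is a bijection of $\mathcal W$,

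$$\operatorname{ord}_c\mathsf I^ah=\operatorname{ord}_ch+a. \tag{2.1}$$

### 2.3. The state equation and the optimality conditions

The control to state operator $\mathbf S$ acts on the $n$th sine coefficient by convolution in time with $E_n$. For $\gamma=1$ we have $E_\xi(t)=e^{-|\xi|^{2s}t}$. For $\gamma<1$, $E_\xi$ is the Mittag-Leffler kernel

$$E_\xi(t)=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{e^{-yt}\,y^\gamma\,dy}{y^{2\gamma}+2|\xi|^{2s}y^\gamma\cos\pi\gamma+|\xi|^{4s}},\qquad t>0 .$$

In both cases the Fourier transform of $E_\xi$ is $((\mathrm i\tau)^\gamma+|\xi|^{2s})^{-1}$, and

$$|\partial_\xi^n\partial_t^lE_\xi(t)|\lesssim|\xi|^{-2\alpha_1-n}\,t^{-1-\gamma-l}. \tag{2.2}$$

By subordination to the heat semigroup, $\mathbf S$ and $\mathbf S^*$ preserve nonnegativity.

Let $\bar p=\mathbf S^*(\mathbf S\bar z-u_d)$ be the adjoint state. Set $\phi=-\bar p/\mu$ and $\Pi(\eta)=\min\{b,\max\{0,\eta\}\}$. The optimality conditions [2] read

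$$\bar z=\Pi(\phi),\qquad \phi+\mathbf K\bar z=F,\qquad\text{where }\ \mathbf K=\mu^{-1}\mathbf S^*\mathbf S,\quad F=\mu^{-1}\mathbf S^*u_d. \tag{2.3}$$

The sine coefficients of $\mu F$ are $\int_0^{T-t}E_n(y)\,u_{d,n}(t+y)\,dy$. By (2.2) and $\|E_n\|_{L^1}\le1$, the map $u_d\mapsto F$ is continuous from $\mathbb D$ to $C^\infty(Q)$. Every $V\in C_c^\infty(Q)$ is the image of

$$u_V:=\mu(\partial_{T-t}^\gamma+\mathcal L^s)V\in\mathbb D, \tag{2.4}$$

where $\partial_{T-t}^\gamma$ is the right Caputo derivative.

### 2.4. The operator $\mathbf K$

Operators below act on functions supported in a fixed compact subset of $Q$, and their values are measured on compact subsets of $Q$. We write $\equiv$ for equality up to an operator with smooth kernel. Let $\mathcal R_i^a$ be the class of operators

$$Rv=\int\mathsf e(D_i;x_j,y_j)\,v(\cdot,y_j)\,dy_j,$$

where $\mathsf e$ is a symbol of order $-a$ in one variable that depends smoothly on $(x_j,y_j)$. With $c_\gamma=\cos(\pi\gamma/2)\ge0$, define

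$$k(\zeta)=\frac{\mu^{-1}\beta(\zeta_1)}{|\zeta_1|^{2\alpha_1}+2c_\gamma|\zeta_1|^{\alpha_1}|\zeta_2|^{\alpha_2}+|\zeta_2|^{2\alpha_2}} .$$

The denominator is a sum of nonnegative monomials, so

$$|\partial_1^n\partial_2^lk|\lesssim(1+|\zeta_1|)^{-n}|\zeta_2|^{-l}\big(1+|\zeta_1|^{\alpha_1}+|\zeta_2|^{\alpha_2}\big)^{-2}. \tag{2.5}$$

We call type $1$ *silent* if $\gamma=1$, and type $2$ *silent* if $s=1$.

**Lemma 2.2** (structure of $\mathbf K$).

(a) *$\mathbf K\equiv k(D)+R_1+R_2$ with $R_i\in\mathcal R_i^{2\alpha_i}$.*

(b) *$\mathbf K$ is bounded as a map $L^2\to L^\infty$, $L^\infty\to C^m$, $C^{0,1}\to C^{1+m}$, and $C^r\to C^{r+m}$ for $r>0$.*

(c) *On $\{x_j\ne y_j\}$, the operator $\mathbf K$ belongs to $\mathcal R_i^{3\alpha_i}$ up to a smooth kernel. Its symbol is $\kappa_j(x_j,y_j)\beta(\xi)|\xi|^{-3\alpha_i}$ plus a symbol of order $-4\alpha_i$. The function $\kappa_j$ is smooth, and it is positive if $\gamma,s<1$. If type $i$ is silent, the kernel of $\mathbf K$ is smooth on $\{x_j\ne y_j\}$.*

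*Proof.* We prove the three claims in turn.

$\boxed1$ On the $n$th mode, $\mathbf S^*\mathbf S$ has kernel $\int_{\max\{t,t'\}}^TE_n(y-t)E_n(y-t')\,dy$. Extend the integral to infinity and subtract the tail. This gives $\mathbf Kv=(k(D)+R_1)v^\sharp$, where $v^\sharp$ is the odd periodic extension of $v$, and $R_1$ has symbol

$$-\mu^{-1}\beta(\xi)\int_T^\infty E_\xi(y-t)E_\xi(y-t')\,dy .$$

By (2.2), $R_1\in\mathcal R_1^{4\alpha_1}$. Its order is $-\infty$ if $\gamma=1$.

The function $v^\sharp-v$ consists of copies of $v$ at a positive distance in $x$ from $Q$. On them $R_1$ acts through a smooth kernel. Integration by parts and (2.5) show that the inverse transform of $k$ in $\zeta_1$ is smooth and rapidly decreasing in $x\neq0$, and is a symbol of order $-2\alpha_2$ for $|\zeta_2|\ge1$. Bounded frequencies $\zeta_2$ contribute a smooth kernel. Summing over the copies defines $R_2$ and proves (a).

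$\boxed2$ By (2.5), $\tilde k=(1+|\zeta|^2)^{m_0/2}k$ satisfies $|\zeta_1^n\zeta_2^l\partial_1^n\partial_2^l\tilde k|\lesssim1$. By the Marcinkiewicz theorem [10, first reference, Chapter IV], such a function is an $L^p$ multiplier for $1<p<\infty$. Thus $k(D)$ gains $m_0$ derivatives in $L^p$. Sobolev embedding, with $p=2$ or with $p$ large, gives (b) for $k(D)$. The operator $R_i$ is smoothing in $x_j$ and has order at most $-m_0$ in $x_i$, so it satisfies (b) as well.

$\boxed3$ Write $(1+2c_\gamma w+w^2)^{-1}=\sum_{n<N}a_nw^n+w^N\mathsf r_N(w)$. Here $a_0=1$, $a_1=-2c_\gamma$, and each $(w\partial_w)^l\mathsf r_N$ is bounded on $[0,\infty)$. Then

$$\mu k=\beta(\zeta_1)\Big(\sum_{n<N}a_n\frac{|\zeta_j|^{n\alpha_j}}{|\zeta_i|^{(n+2)\alpha_i}}+\frac{|\zeta_j|^{N\alpha_j}}{|\zeta_i|^{(N+2)\alpha_i}}\,\mathsf r_N\Big(\frac{|\zeta_j|^{\alpha_j}}{|\zeta_i|^{\alpha_i}}\Big)\Big).$$

On $\{x_j\ne y_j\}$, integrate by parts for large $|\zeta_j|$. Bounded frequencies $\zeta_i$ contribute a smooth kernel to $k(D)$. For the other frequencies, the last term gives an element of $\mathcal R_i^{(N+2)\alpha_i}$.

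Take $N=2$ and note that $\beta(D_1)v^\sharp=v^\sharp$. The term $n=0$ is local in $x_j$. The term $n=1$ is $-2c_\gamma\mathsf I^{3\alpha_i}$ composed with $|D_t|^\gamma$ or $\mathcal L^s$. For $\gamma,s<1$, the off-diagonal kernels of these two operators are negative multiples of

$$|t-t'|^{-1-\gamma}\qquad\text{and}\qquad\int_0^\infty \mathsf h_y(x,x')\,y^{-1-s}\,dy,$$

where $\mathsf h_y>0$ is the Dirichlet heat kernel. Hence $\kappa_j>0$.

If type $i$ is silent, every $a_n|\zeta_j|^{n\alpha_j}$ is a polynomial; for $\gamma=1$ this holds because the odd coefficients vanish. All terms of the sum are then local in $x_j$, and $N$ is arbitrary. ∎

## 3. The free boundary and its lines

### 3.1. Regular desired states and chains

Suppose that $\bar z$ has compact support in $Q$. By (2.3) and Lemma 2.2(b), $\phi$ is locally $C^m$. Therefore $\bar z$ is Lipschitz, and $\phi$ is locally $C^{1+m}\subset C^2$.

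**Definition 3.1** (regular desired state). We call $u_d\in\mathbb D$ *regular* if $\bar z$ has compact support in $Q$ and, on $\Sigma:=\{X\in Q:\phi(X)\in\{0,b\}\}$,

$$\nabla\phi\ne0\qquad\text{and}\qquad(\partial_j\phi,\partial_j^2\phi)\neq(0,0),\quad j=1,2.$$

From here to the end of section 5, $u_d$ is regular. Then $\Sigma\subset\operatorname{supp}\bar z$ is a compact $C^2$ curve, possibly disconnected. A point of $\Sigma$ is a *turning point* if its tangent is horizontal or vertical, and an *ordinary point* otherwise. There are finitely many turning points, and each line meets $\Sigma$ in finitely many points.

**Definition 3.2** (chains and nonresonance). A *chain* of length $n\ge0$ is a sequence $q_0,\ell_0,\dots,q_n,\ell_n$ with the following properties. The point $q_0$ is a turning point with tangent $\ell_0$. For $l\ge1$, $q_l\in\ell_{l-1}\setminus\{q_{l-1}\}$ is an ordinary point, and $\ell_l$ is the other line through $q_l$. The *net* is the set of lines that occur in chains. We call $u_d$ *nonresonant* if

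- (N1) distinct chains have distinct last lines;
- (N2) the last line of a chain contains no turning point, except for $q_0$ when $n=0$.

If one of the two lines through an ordinary point belongs to the net, so does the other.

### 3.2. Moments

Let $\ell=\{x_i=c\}\cap Q$. For a smooth function $\psi(x_j)$, which we also view as a function on $\ell$, define

$$M_\psi(x_i)=\int\psi(x_j)\,\bar z\,dx_j .$$

For $X\in\ell$, let $\sigma(X,\ell)$ be the supremum of those $r$ for which there is an open rectangle $U_1\times U_2\ni X$ with $M_\psi\in C^r(\bar U_i)$ for all $\psi\in C_c^\infty(U_j)$. This quantity is at least $1$, lower semicontinuous in $X$, and infinite outside $\operatorname{supp}\bar z$. Set

$$\sigma(\ell)=\min_{X\in\ell}\sigma(X,\ell),\qquad \varrho(\ell)=\begin{cases}\infty&\text{if type $i$ is silent},\\ \sigma(\ell)+3\alpha_i&\text{otherwise}.\end{cases}$$

Note that $\varrho(\ell)>2$. We say that $\ell$ has a *source* at $q\in\ell$ if $\sigma(\ell)<\infty$ and $\operatorname{ord}_cM_\psi=\sigma(\ell)$ whenever $\psi(q)\ne0$.

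**Lemma 3.3** (action of $\mathcal R_i^a$). *Let $\ell$ be of type $i$, $R\in\mathcal R_i^a$ with $a>0$, and $r<\sigma(\ell)+a$. Each point of $\ell$ has a neighborhood on which all the functions $\partial_j^nR\bar z$ are $C^r$.*

*Proof.* Let $r'<\sigma(\ell)$. A partition of unity gives an interval $U\ni c$ such that $M_\psi\in C^{r'}(\bar U)$ for all $\psi$. By the closed graph theorem, this norm is bounded by finitely many derivatives of $\psi$.

Cut off the symbol of $R$ in $y_j$ and expand it in a Fourier series with exponentials $\psi_l$. We obtain $R\bar z=\sum_l\mathsf e_l(D_i;x_j)M_{\psi_l}$. The symbol seminorms of $\partial_j^n\mathsf e_l$ decrease rapidly in $l$. The moments $M_{\psi_l}$ are uniformly bounded and grow at most polynomially in $C^{r'}(\bar U)$. Summing proves the claim. ∎

**Lemma 3.4** (splitting). *Let $\ell^1$ and $\ell^2$ be the lines of types $1$ and $2$ through $X\in Q$. Let $\chi=\chi_1(x_1)\chi_2(x_2)$ be a cutoff with $\chi_i=1$ near $X_i$. Near $X$,*

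$$\phi=G_1+G_2-\mathbf K(\chi\bar z), \tag{3.1}$$

*where the $G_i$ have the following properties.*

(a) *For each $r<\varrho(\ell^i)$, all the $\partial_j^nG_i$ are $C^r$ on a common neighborhood of $X$.*

(b) *If $\gamma,s<1$ and $\ell^i$ has a source at a point $q$ with $\chi(q)=0$, then the restriction of $G_i$ to $\ell^j$ has order $\varrho(\ell^i)$ at $X$.*

*Proof.* Use $1-\chi=(1-\chi_1)+(1-\chi_2)-(1-\chi_1)(1-\chi_2)$. By Lemma 2.2(c), the last term contributes to $\mathbf K\bar z$ a function that is smooth near $X$. Thus (3.1) holds with $G_i=-\mathbf K((1-\chi_j)\bar z)$, up to smooth functions. Lemmas 2.2(c) and 3.3 give (a).

The same lemmas show that, on $\ell^j$,

$$G_i=-\mathsf I^{3\alpha_i}M_\psi+h,\qquad\psi=\kappa_j(X_j,\cdot)(1-\chi_j),$$

where $h$ has Hölder exponent at least $\varrho(\ell^i)+\alpha_i$ at $X$. Since $\psi(q)>0$, (b) follows from (2.1). ∎

**Lemma 3.5** (away from the free boundary). *Let $X\notin\Sigma$. The Hölder exponent of $\phi$ at $X$ is at least $\min\{\varrho(\ell^1),\varrho(\ell^2)\}$. Moreover, $\sigma(X,\ell^i)\ge\sigma(\ell^i)+2\alpha_i$.*

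*Proof.* Near $X$, $\bar z$ is constant or equals $\phi$. If $\phi$ is $C^r$ near $X$ and $\chi$ has small support, then $\mathbf K(\chi\bar z)\in C^{r+m}$. Iterating (3.1) gives the first claim.

By Lemma 2.2(a) and (2.5), the map $v\mapsto\int\psi(x_j)\mathbf Kv\,dx_j$ belongs to $\mathcal R_i^{2\alpha_i}$, up to a smooth kernel, for each compactly supported $\psi$. The second claim follows from $\phi=F-\mathbf K\bar z$ and the proof of Lemma 3.3, in which $U$ does not depend on the operator. ∎

### 3.3. Turning points

**Lemma 3.6** (the first singularity). *Let $q$ be a turning point with tangent $\ell$. Then $\sigma(q,\ell)=\frac32$. If $\psi$ is supported near $q$ and $\psi(q)\ne0$, then $M_\psi$ has order $\frac32$ at $\ell$.*

*Proof.* Let $\ell$ have type $i$. Put $y=x_j-q_j$, $\nu=\pm(x_i-q_i)$ and $f=\pm(\phi-\phi(q))$, with signs chosen so that $f_{yy}(q)<0<f_\nu(q)$. Near $q$, $\bar z$ is an affine function of $\phi\in C^2$ plus or minus $f_+$. It therefore suffices to study $h(\nu)=\int\psi f_+\,dy$.

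Locally $\{f>0\}=\{\nu>0,\ y_-(\nu)<y<y_+(\nu)\}$, where $y_\pm'=\pm(c+o(1))\nu^{-1/2}$ and $c>0$. So $h$ vanishes for $\nu\le0$, and for $\nu>0$

$$h'=\int_{y_-}^{y_+}\psi f_\nu\,dy,\qquad h''=\big(2c\,\psi(q)f_\nu(q)+o(1)\big)\nu^{-1/2}.$$

Hence $h\in C^{3/2}$, and $h=c'\psi(q)\nu_+^{3/2}+o(|\nu|^{3/2})$ with $c'>0$. Since $\nu_+^{3/2}$ is not a polynomial, it does not annihilate $\mathcal W$. Thus $\operatorname{ord}_0h=\frac32$ when $\psi(q)\neq0$. ∎

## 4. Reflection at the free boundary

Let $q$ be an ordinary point, which we take as the origin. Let $\ell^1,\ell^2$ be the lines through it, and put $\varrho_i=\varrho(\ell^i)$ and $\eta_0=\phi(q)$. Everything in this section remains valid with the two variables interchanged.

### 4.1. Smoothing the level curves

Define $\Theta\in C^{1+m}$ near $(0,\eta_0)$ by $\phi(x_1,\Theta(x_1,\eta))=\eta$. Locally, $\Sigma$ is the graph of $\theta=\Theta(\cdot,\eta_0)$. Let $r_*>2$ be the supremum of those $r$ for which $\Theta$ is $C^r$ in $x_1$, uniformly in $\eta$, on some neighborhood of $(0,\eta_0)$.

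Fix $2<r<r_*$. Mollify $\Theta$ in $x_1$ alone, as in Lemma 2.1. The result $\Theta^\lambda$ satisfies

$$|\Theta-\Theta^\lambda|\lesssim\lambda^{-r},\qquad|\nabla(\Theta-\Theta^\lambda)|\lesssim\lambda^{-1},\qquad|\partial_1^n\nabla\Theta^\lambda|\lesssim\lambda^n. \tag{4.1}$$

For large $\lambda$, the maps $\Phi^\lambda(x_1,\eta)=(x_1,\Theta^\lambda(x_1,\eta))$ are uniformly bi-Lipschitz. Define $\phi^\lambda$ by $\phi^\lambda\circ\Phi^\lambda=\eta$, and let $z^\lambda=\Pi(\phi^\lambda)$. Then

$$|\bar z-z^\lambda|\le|\phi-\phi^\lambda|\lesssim\lambda^{-r}.$$

We call $v^\lambda$ *leafwise tame* if $v^\lambda\circ\Phi^\lambda$ is tame in $x_1$, uniformly in $\eta$. By the chain rule and (4.1), tame families are leafwise tame.

**Lemma 4.1** (leafwise estimate). *If the cutoff $\chi$ has small support, then $\mathbf K(\chi z^\lambda)$ is leafwise tame.*

*Proof.* Put $v=\chi z^\lambda$ and $W=(\chi\circ\Phi^\lambda)\,\Pi(\eta)\,|\partial_\eta\Theta^\lambda|$. Then $|\partial_1^nW|\lesssim\lambda^n$ and

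$$\hat v(\zeta)=\iint e^{-\mathrm i(\zeta_1y+\zeta_2\Theta^\lambda(y,\eta))}\,W(y,\eta)\,dy\,d\eta .$$

Since $q$ is ordinary, $C^{-1}\le|\partial_1\Theta^\lambda|\le C$. Outside the cone $\mathcal V=\{(2C)^{-1}|\zeta_2|\le|\zeta_1|\le2C|\zeta_2|\}$, the $y$-derivative of the phase has modulus comparable to $|\zeta|$. Integration by parts in $y$ gives

$$|\hat v(\zeta)|\lesssim_N(1+|\zeta|/\lambda)^{-N},\qquad\zeta\notin\mathcal V. \tag{4.2}$$

We now use Lemma 2.2(a). After a cutoff in $y_j$, we can write $R_iv=\int e^{\mathrm ix_i\zeta_i}\,\tilde{\mathsf e}(\zeta;x_j)\,\hat v(\zeta)\,d\zeta$. Here $\tilde{\mathsf e}$ and its $x_j$-derivatives decrease rapidly in $\zeta_j$, and hence on $\mathcal V$. By (4.2), $R_iv$ is tame.

Let $\Psi$ be a symbol of order zero that equals $1$ on $\mathcal V\cap\{|\zeta|\ge1\}$ and vanishes near the origin and on a conic neighborhood of the axes. By (4.2), $(k(1-\Psi))(D)v$ is tame.

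Finally, $k\Psi$ is a symbol of order $-m$. If $P$ is its kernel, then

$$(P*v)\circ\Phi^\lambda(x_1,\eta)=\iint P(Z)\,W(x_1-y,\eta')\,dy\,d\eta',\qquad Z=\Phi^\lambda(x_1,\eta)-\Phi^\lambda(x_1-y,\eta').$$

By (4.1), $|Z|$ is comparable to $|y|+|\eta-\eta'|$, and $|\partial_{x_1}^nZ|\lesssim\lambda^n|Z|$. The $n$th $x_1$-derivative of the integrand is therefore $O(\lambda^n|Z|^{m-2})$, which is integrable. ∎

### 4.2. Regularity at an ordinary point

**Proposition 4.2** (gain of one derivative). *We have $r_*\ge\min\{\varrho_1,\varrho_2\}$ and*

$$\sigma(q,\ell^1)\ge\min\{\varrho_1,\varrho_2+1\}.$$

*Proof.* Fix $2<r<r_*$ and $2<r_i<\varrho_i$. We work in a small neighborhood of $q$ that depends on these exponents.

$\boxed1$ Take $\chi$ as in Lemma 4.1 and $G_i$ as in (3.1). After cutting off $G_2$ near $q$, define

$$H_n^\lambda=\partial_2^{-n}\beta(D_2/\lambda)G_2,\qquad n\ge-1.$$

By Lemma 3.4(a), $G_2-H_0^\lambda$ is tame, $G_1=\text{tame}+O(\lambda^{-r_1})$, and

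$$|H_n^\lambda|+|\partial_1H_n^\lambda|\lesssim\lambda^{-r_2-n}. \tag{4.3}$$

The function $\mathbf K(\chi(\bar z-z^\lambda))$ has $C^m$ norm $O(\lambda^{-r})$. Mollifying it shows that it is tame up to $O(\lambda^{-r-m})$. Hence (3.1) and Lemma 4.1 give

$$\phi=H_0^\lambda+\text{leafwise tame}+O(\lambda^{-r-m}+\lambda^{-r_1}). \tag{4.4}$$

$\boxed2$ Taylor's formula yields $\phi\circ\Phi^\lambda-\eta=(\Theta^\lambda-\Theta)/\partial_\eta\Theta+O(\lambda^{-2r})$. With (4.1), this gives

$$\Theta=\Theta^\lambda-(\phi\circ\Phi^\lambda-\eta)\,\partial_\eta\Theta^\lambda+O(\lambda^{-r-1}).$$

Insert (4.4). As functions of $x_1$, uniformly in $\eta$,

$$\Theta=\text{tame}-(H_0^\lambda\circ\Phi^\lambda)\,\partial_\eta\Theta^\lambda+O(\lambda^{-r-1}+\lambda^{-r_1}). \tag{4.5}$$

By (4.3) and Lemma 2.1, $r_*\ge\min\{r+1,r_1,r_2\}$. Letting $r\uparrow r_*$ and $r_i\uparrow\varrho_i$ proves the first claim.

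$\boxed3$ Let $\theta^\lambda=\Theta^\lambda(\cdot,\eta_0)$. Locally, $\mathcal I^\lambda:=\{0<\phi^\lambda<b\}$ equals $\{\pm(x_2-\theta^\lambda(x_1))>0\}$. The difference

$$\bar z-z^\lambda-\mathbf 1_{\mathcal I^\lambda}(\phi-\phi^\lambda)$$

is $O(\lambda^{-r})$ and is supported where $|x_2-\theta^\lambda(x_1)|\lesssim\lambda^{-r}$. For $\psi$ supported near $0$, it contributes $O(\lambda^{-2r})=O(\lambda^{-r-m})$ to $M_\psi$.

The substitution $x_2=\Theta^\lambda(x_1,\eta)$ shows that a leafwise tame family has tame moments, with or without the factor $\mathbf 1_{\mathcal I^\lambda}$. This applies in particular to $z^\lambda$ and $\phi^\lambda$. By (4.4), it only remains to compute $\int\mathbf 1_{\mathcal I^\lambda}\psi H_0^\lambda\,dx_2$. Two integrations by parts give

$$M_\psi=\text{tame}\mp(\psi H_1^\lambda)(x_1,\theta^\lambda(x_1))+O(\lambda^{-r-m}+\lambda^{-r_1}+\lambda^{-r_2-2}). \tag{4.6}$$

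The neighborhood on which this holds does not depend on $\psi$. Thus $\sigma(q,\ell^1)\ge\min\{r_*+m,\varrho_1,\varrho_2+1\}$. Step 2 and $m>1$ complete the proof. ∎

### 4.3. The reflected singularity

**Proposition 4.3** (reflection). *Let $\gamma,s<1$. Assume that $\ell^2$ has a source at a point other than $q$, and that $\varrho_1>\varrho_2+1$. Then $\operatorname{ord}_0\theta=\varrho_2$. Moreover, $\operatorname{ord}_0M_\psi=\varrho_2+1$ for every $\psi(x_2)$ supported near $0$ with $\psi(0)\ne0$.*

*Proof.* By Proposition 4.2, $r_*\ge\varrho_2$. We may therefore take $r$ and $r_2$ close to $\varrho_2$, and $r_1>\varrho_2+1$. Choose $\chi$ to vanish at the source. Lemma 3.4(b) gives

$$\operatorname{ord}_0G_2(0,\cdot)=\varrho_2. \tag{4.7}$$

Let $d=\theta'(0)\ne0$. Since $|\theta^\lambda(x_1)-d\,x_1|\lesssim\lambda^{-2}+x_1^2$, estimate (4.3) implies, for $n=0,1$,

$$|H_n^\lambda(x_1,\theta^\lambda(x_1))-H_n^\lambda(0,d\,x_1)|\lesssim\lambda^{-r_2-n-1}(1+\lambda|x_1|)^2 .$$

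Freeze also the factors $\partial_\eta\Theta^\lambda$ and $\psi$ in (4.5) and (4.6). With $h_0=\theta$ and $h_1=M_\psi$, we obtain $\delta>0$ and constants $A_n\ne0$ such that

$$h_n(x_1)=\text{tame}+A_nH_n^\lambda(0,d\,x_1)+O\big(\lambda^{-\varrho_2-n-\delta}(1+\lambda|x_1|)^2\big).$$

Set $x_1=y/\Lambda$ and $\lambda=\Lambda^{1-\epsilon}$, and integrate against $\omega\in\mathcal W$. By Taylor's formula and the vanishing moments of $\omega$, the tame term contributes $O(\Lambda^{-N})$ for every $N$. The same bound holds for the region $|y|\gtrsim\Lambda$. For large $\Lambda$, the multiplier $\beta(\cdot/\lambda)$ equals $1$ on the frequencies being tested. So, for small $\epsilon$,

$$\int h_n\Big(\frac y\Lambda\Big)\omega(y)\,dy=A_n\Big(\frac{-d}{\Lambda}\Big)^{n}\int G_2\Big(0,\frac{d\,y}{\Lambda}\Big)(\partial^{-n}\omega)(y)\,dy+O(\Lambda^{-\varrho_2-n-\delta/2}).$$

The map $\omega\mapsto(\partial^{-n}\omega)(\cdot/d)$ is a bijection of $\mathcal W$. Hence (4.7) gives $\operatorname{ord}_0h_n=\varrho_2+n$. ∎

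## 5. Regularity of the optimal control

### 5.1. Smoothness away from finitely many lines

**Lemma 5.1** (descent). *Suppose that $\sigma(X,\ell)=\sigma(\ell)<\infty$. Then $X\in\Sigma$. If $X$ is ordinary and $\ell'$ is the other line through $X$, then*

$$\sigma(\ell)\ge\varrho(\ell')+1\ge\sigma(\ell')+2.$$

*Proof.* Lemma 3.5 excludes $X\notin\Sigma$. The inequality follows from Proposition 4.2, because $\varrho(\ell)>\sigma(\ell)$. ∎

**Theorem 5.2** (piecewise regularity). *Assume (1.4), and let $u_d$ be regular. For each $N\in\mathbb N$, the functions $\bar p$ and $\bar z$ are $C^N$ in $Q$ away from $\Sigma$ and finitely many lines. If $\gamma=1$, they are $C^\infty$ away from $\Sigma$ and the lines $t=\mathrm{const}$ through the turning points. If $s=1$, the same holds with the lines $x=\mathrm{const}$.*

*Proof.* Let $\sigma(\ell)\le N$. Since $\sigma\ge1$, Lemma 5.1 connects $\ell$ to a line through a turning point by at most $N$ reflections at ordinary points. Only finitely many lines can be reached in this way. Lemma 3.5 gives the first claim.

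Suppose that type $i$ is silent. Then $\varrho=\infty$ on all lines of type $i$. By Lemma 5.1, a line of type $j$ with $\sigma<\infty$ contains a turning point. Apply Lemma 3.5 again. ∎

### 5.2. Exact exponents: $\gamma,s<1$

**Theorem 5.3** (singularities on the net). *Let $\gamma\in(\frac12,1)$ and $s\in(\frac14,1)$, and let $u_d$ be regular and nonresonant. Let $q_0,\ell_0,\dots,q_n,\ell_n$ be a chain with $n_i$ lines of type $i$. Then*

$$\varrho(\ell_n)=\tfrac12+n_1(1+6s)+n_2(1+3\gamma).$$

*The Hölder exponent of $\bar p$ is at most $\varrho(\ell_n)$ at every point of $\ell_n\setminus\Sigma$, with equality at all but finitely many of these points. The same holds for $\bar z$ on $\ell_n\cap\mathcal I$. If $n\ge1$, the Hölder exponent of $\Sigma$ at $q_n$ equals $\varrho(\ell_{n-1})$.*

*Proof.* The proof has three steps.

$\boxed1$ We claim that, for any chain with $\sigma(\ell_n)<\infty$, the minimum defining $\sigma(\ell_n)$ is attained only at $q_n$.

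Suppose that it is attained at $X\ne q_n$. By Lemma 5.1 and (N2), $X$ is an ordinary point. It extends the chain to a line $\ell_{n+1}$ with $\sigma(\ell_{n+1})\le\sigma(\ell_n)-2$. The minimum on $\ell_{n+1}$ is not attained at $X$, since Lemma 5.1 would then give $\sigma(\ell_n)\le\sigma(\ell_{n+1})-2$. We can therefore repeat the argument indefinitely, which contradicts $\sigma\ge1$.

$\boxed2$ We show by induction that $\ell_n$ has a source at $q_n$, and that

$$\sigma(\ell_0)=\tfrac32,\qquad\sigma(\ell_n)=\varrho(\ell_{n-1})+1\quad(n\ge1). \tag{5.1}$$

Once $\sigma(\ell_n)$ is known to be finite, Step 1 and a partition of unity reduce the source property to functions $\psi$ supported near $q_n$. The case $n=0$ thus follows from Lemma 3.6.

Let $n\ge1$. Step 1 and Lemma 5.1 give $\sigma(\ell_n)\ge\varrho(\ell_{n-1})+1$; this is trivial if $\sigma(\ell_n)=\infty$. In particular $\varrho(\ell_n)>\varrho(\ell_{n-1})+1$. The line $\ell_{n-1}$ has a source at $q_{n-1}\ne q_n$, so Proposition 4.3 applies at $q_n$. It gives the reverse inequality in (5.1) and the source property.

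Summing (5.1) yields the formula for $\varrho(\ell_n)$. Propositions 4.2 and 4.3 also show that the Hölder exponent of $\Sigma$ at $q_n$ is $\varrho(\ell_{n-1})$.

$\boxed3$ Let $\ell_n$ have type $i$, and let $X\in\ell_n\setminus\Sigma$. Suppose that $\phi$ is $C^r$ near $X$ for some $r>\varrho(\ell_n)$. For a cutoff with small support, $\mathbf K(\chi\bar z)\in C^r$. By (3.1), $G_1+G_2$ is then $C^r$ near $X$.

The function $G_j$ is smooth in $x_i$. So the restriction of $G_i$ to the other line through $X$ is $C^r$. This contradicts Lemma 3.4(b) and proves the upper bound.

By Lemma 3.5, equality holds unless the other line through $X$ has a smaller value of $\varrho$. The proof of Theorem 5.2 shows that there are finitely many such lines. Finally, $\bar z=\phi$ on $\mathcal I$. ∎

## 6. Nowhere smooth optimal controls

Fix a closed rectangle $B\subset Q$.

### 6.1. Stability

**Lemma 6.1** (stability). *Let $\phi$ and $\tilde\phi$ be bounded solutions on $B$ of*

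$$\phi+\mathbf K(\mathbf 1_B\Pi(\phi))=F \tag{6.1}$$

*with right hand sides $F,\tilde F\in C^1(B)$. Then $\|\phi-\tilde\phi\|_{C^1(B)}\lesssim\|F-\tilde F\|_{C^1(B)}$. Among solutions that are nonpositive on $\partial B$, the dependence is also continuous from $C^2(B)$ to $C^2(B)$.*

*Proof.* Let $w=\mathbf 1_B(\Pi(\phi)-\Pi(\tilde\phi))$. The function $\Pi$ is monotone and $1$-Lipschitz, and $(\mathbf Kw,w)\ge0$. Hence

$$\|w\|_{L^2}^2\le(\phi-\tilde\phi,w)\le(F-\tilde F,w).$$

The mapping property $L^2\to L^\infty$ now bounds $\phi-\tilde\phi$, and hence $w$, in $L^\infty$. The property $L^\infty\to C^m$ gives the first claim.

If $\phi\le0$ on $\partial B$, then $\mathbf 1_B\Pi(\phi)$ is Lipschitz. Its image under $\mathbf K$ is then bounded in $C^{1+m}(B)$, and interpolation gives the second claim. ∎

### 6.2. Nonresonance is generic

**Proposition 6.2** (genericity). *Let $\mathcal O\subset\mathbb D$ be an open set of regular desired states whose optimal controls are supported in the interior of $B$. The nonresonant elements form a dense $G_\delta$ subset of $\mathcal O$.*

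*Proof.* Let $\mathcal O_n$ be the subset on which (N1) and (N2) hold for chains of length at most $n$, and let $\mathcal O_{-1}=\mathcal O$. By Baire's theorem it suffices to show, inductively, that $\mathcal O_n$ is open and dense in $\mathcal O_{n-1}$. Fix $u_d\in\mathcal O_{n-1}$.

$\boxed1$ Turning points are nondegenerate zeros of $(\phi-\eta_0,\partial_j\phi)$, with $\eta_0\in\{0,b\}$. The other points of a chain are transversal intersections. So the finitely many chains of length at most $n$ persist in a $C^2(B)$-neighborhood of $\phi$. In that neighborhood their points are Lipschitz functions of $\phi$ with respect to the $C^1(B)$ norm.

No new chain of length at most $n$ appears. Indeed, by (N2), lines of shorter chains meet $\Sigma$ transversally except at their initial turning points. Near such a point, the perturbed curve meets its tangent only once.

By Lemma 6.1, the complement of $\mathcal O_n$ near $u_d$ is therefore a finite union of closed sets $\{\Delta=0\}$. Here $\Delta$ is the signed distance from the last line of a chain $\mathcal C$ of length $n$ to one of the following:

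- the parallel last line of another chain $\mathcal C'$ of length at most $n$;
- a turning point, different from $q_0$ if $n=0$.

It remains to show that each of these sets has empty interior. Assume that $\Delta=0$ at $u_d$.

$\boxed2$ We claim that the last point $q_n$ of $\mathcal C$ differs from all the other points that determine $\Delta$. This is clear if $n=0$.

If $n\ge1$, then $q_n$ is not a turning point. Suppose that $q_n=q_l'$ with $l\ge1$, where primes refer to $\mathcal C'$ or to $\mathcal C$ with its last step removed. Then $\ell_{n-1}$ equals $\ell_{l-1}'$ or $\ell_l'$. We use (N1) for lengths below $n$.

- If $\ell_{n-1}=\ell'_{l-1}$, then $l=n$ and the primed chain is $\mathcal C$.
- If $\ell_{n-1}=\ell_l'$ and $l<n$, then $q_n=q_l'=q_{n-1}$.
- If $\ell_{n-1}=\ell_n'$, the two last lines are perpendicular.

Each case is a contradiction.

$\boxed3$ Choose a smooth $v$, supported in the interior of $B$, that equals $1$ near $q_n$ and vanishes near the other points. Replacing $\phi$ by $\phi+hv$ moves only $q_n$. If $\ell_n$ has type $i$, it moves with velocity $-1/\partial_i\phi(q_n)$. Hence

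$$\Delta(\phi+hv)=ch+o(h),\qquad c\ne0.$$

The quotients $h^{-1}(\Pi(\phi+hv)-\Pi(\phi))$ are bounded and converge in $L^2$ to $\mathbf 1_{\mathcal I}v$. By Lemma 2.2(b) and interpolation, $\phi+hv$ solves (6.1) with right hand side

$$F+h\big(v+\mathbf K(\mathbf 1_{\mathcal I}v)\big)+o(h)\quad\text{in }C^1(B).$$

Choose $V\in C_c^\infty(Q)$ within $\epsilon$ of $v+\mathbf K(\mathbf 1_{\mathcal I}v)$ in $C^1(B)$. Let $\phi_h$ correspond to the desired state $u_d+hu_V$; see (2.4). By Lemma 6.1, $\phi_h\to\phi$ in $C^2(B)$ and

$$\|\phi_h-\phi-hv\|_{C^1(B)}\lesssim\epsilon|h|+o(h).$$

Step 1 gives $\Delta(\phi_h)=ch+O(\epsilon h)+o(h)$. This is nonzero for small $\epsilon$ and small $h\ne0$. ∎

### 6.3. A ring with a dense net

The net depends only on the curve $\Sigma$. We make it dense by a standard expansion argument.

**Lemma 6.3** (stable density). *There are two nested smooth closed curves of positive curvature in the interior of $B$ with the following property. Let $\Sigma_0$ (outer) and $\Sigma_1$ (inner) be sufficiently $C^2$-close to them. Then, for $i=1,2$, the lines of type $i$ in the net of $\Sigma_0\cup\Sigma_1$ are dense among those that meet $\Sigma_0$.*

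*Proof.* The property is invariant under translations and dilations, so we work in $\mathbb R^2$. Consider the nested squares

$$|x_1|+|x_2|=10,\qquad|x_1-2|+|x_2-2|=3.$$

Rotate each about its center by a small angle $\epsilon>0$. Let $\Sigma_0$ and $\Sigma_1$ be any closed convex $C^2$ curves of positive curvature that are sufficiently close, in Hausdorff distance, to the rotated squares.

Let $P_i$ be the projection of $\Sigma_0$ on the $x_i$-axis, and let $N_i\subset P_i$ be the set of coordinates of the net lines of type $i$. The endpoints of $P_i$ belong to $N_i$. So does the minimum $a_i\approx-1$ of $x_i$ on $\Sigma_1$. The line $x_i=a_i$ meets $\Sigma_0$ at a point with $x_j\approx9$. The other line through that point meets $\Sigma_0$ again at $x_i=a_i'\approx1$. Both points are ordinary, so $a_i'\in N_i$.

The points $a_i$ and $a_i'$ divide $P_i$ into three open intervals. Over each of them there is an arc $x_j=\theta(x_i)$ of $\Sigma$ with $|\theta'|>1$. To see this, note that one of the two sides at each vertex of a rotated square has

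$$|dx_j/dx_i|=\tan(\tfrac\pi4+\epsilon)>1.$$

For the two outer intervals, follow this side from the points of $\Sigma_0$ where $x_i$ is extremal; it extends to $x_i\approx0$. For the middle interval, follow it from the point of $\Sigma_1$ where $x_i$ is minimal; it extends to $x_i\approx2$. At the far end of each interval, $|\theta'|$ is close to $\tan(\frac\pi4+\epsilon)$. By convexity, it is larger on the rest of the interval.

Suppose that density fails. Let $U\subset P_i$ be a longest interval among the components of $P_1\setminus\overline{N_1}$ and $P_2\setminus\overline{N_2}$. It lies in one of the three intervals above. So $\theta(U)\subset P_j$ is a strictly longer open interval, and it must meet $N_j$. The corresponding point of the arc is ordinary. The line of type $i$ through it therefore belongs to the net, which contradicts $U\cap N_i=\emptyset$. ∎

**Theorem 6.4** (nowhere smooth optimal controls). *Let $\gamma\in(\frac12,1)$, $s\in(\frac14,1)$ and $\mu,b,T>0$. There is a nonempty open set $\mathcal O\subset\mathbb D$ of regular desired states for which $\mathcal I$ is the ring between two convex curves. For all $u_d$ in a dense $G_\delta$ subset of $\mathcal O$, the optimal control is $C^\infty$ on no nonempty open subset of $\mathcal I$, and no arc of $\Sigma$ is $C^\infty$.*

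*Proof.* We first construct $\mathcal O$ and then apply the previous results.

$\boxed1$ Take the curves of Lemma 6.3. Choose a smooth $\phi^*$ that is negative outside the outer curve, lies in $(0,b)$ between the curves, exceeds $b$ inside the inner curve, and has nonzero gradient on both. Put $z^*=\Pi(\phi^*)$ and $g=\mu^{-1}\mathbf S^*(\sin x)$. The function $g$ is smooth and positive in $Q$.

Let $0\le\chi\le1$ be a cutoff supported in the interior of $B$ that equals $1$ near $\operatorname{supp}z^*$. Define $V^*=\chi(\phi^*+\mathbf Kz^*+g)\in C^2$. The function

$$\phi^{**}:=V^*-g-\mathbf Kz^*=\chi\phi^*-(1-\chi)(g+\mathbf Kz^*)$$

equals $\phi^*$ near $\operatorname{supp}z^*$ and is negative elsewhere. It therefore solves (6.1) with right hand side $V^*-g$.

$\boxed2$ Let $V$ be a smooth function, supported in the interior of $B$, that is close to $V^*$ in $C^2$. Let $\mathcal O$ consist of the desired states

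$$u_d=u_V-\sin x+w,$$

where $w$ ranges over a small open neighborhood of $0$ in $\mathbb D$ on which $|w|\le\frac12\sin x$. Outside $\operatorname{supp}V$, the positivity of $\mathbf S$ and $\mathbf S^*$ gives $\phi\le F\le-g/2<0$. Thus $\bar z$ is supported in the interior of $B$.

By Lemma 6.1, $\phi$ is close to $\phi^{**}$ in $C^2(B)$. Hence $u_d$ is regular, and Lemma 6.3 applies to its free boundary.

$\boxed3$ By Proposition 6.2, the nonresonant desired states form a dense $G_\delta$ subset of $\mathcal O$. Fix one of them. By Lemma 6.3, every nonempty open subset of $\mathcal I$ meets a line of the net. Every arc of $\Sigma$ contains an ordinary point on such a line, and this point belongs to a chain. In both cases Theorem 5.3 gives a finite Hölder exponent. ∎

**Remark 6.5** (high order approximation). For the controls of Theorem 6.4, uniform polynomial approximation on a rectangle contained in $\mathcal I$ never converges faster than every power of the degree. Otherwise Bernstein's inverse theorem would make $\bar z$ smooth inside that rectangle.

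**Remark 6.6** (scope). We have not determined whether the normal line at a turning point carries a singularity. In particular, if $\Sigma$ is a single convex curve, all chains have length zero, and smoothness of $\bar z$ inside $\mathcal I$ remains open. The cases $\gamma\le\frac12$ or $s\le\frac14$, where Lemma 2.2 no longer gives $\phi\in C^2$, and higher space dimensions are not treated.
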